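# Exact Minimax Rates for Batched Pseudo-Posteriors at a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Farahi, Rose, and Torrey (2026) calibrate a simulator by drawing $n$ parameters from the prior, simulating a batch of $M$ regression residuals at each draw, and weighting the draws by a Gaussian kernel of the batch mean. Their estimator approaches its ideal Gibbs target as both $n$ and $M$ diverge. We determine how well any estimator can do from the same simulations when $M$ stays fixed. The bandwidth and the test function are fixed, the prior on $[0,1]^k$ has a known density bounded above and away from zero, and the residuals have bounded variance and an $\alpha$-Hölder mean.

For every $\alpha>0$, the rate $n^{-1/2}$ is attainable if and only if $k\le 2(M+1)\alpha$. For $\alpha\le1$, we find the minimax risk up to constants for every $M$ and $k$. Its exponent depends on the parity of the batch size. For even $M$ it is $\min\{1/2,(2M+1)\alpha/(k+2M\alpha)\}$. For odd $M\ge3$ it has three regimes, and $M=3$ is an exception to the formula for larger odd batches. The lower bound rests on a multiscale construction of simulators whose moments agree across any two batches that are not extremely close.

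## 1 Introduction

When a scientific model is available only as a simulator, inference usually starts from a table of prior draws and their simulated outputs. The table is expensive, and it is often generated before the analysis is chosen. It is therefore natural to ask how much of its information a given inference method uses.

Farahi, Rose, and Torrey (2026) study a method built on a particularly simple table. A linear regression is fitted once to the observed data, and each of $n$ prior draws receives $M$ simulated residuals from that fit. The ideal target is the Gibbs measure proportional to $p(\theta)\exp\{-\mu(\theta)^2/(2\tau^2)\}$, where $\mu(\theta)$ is the residual mean. Their method replaces $\mu(\theta)$ by the batch mean. They prove consistency for a finite-batch target and give an $O(1/M)$ bound on its discrepancy from the ideal one.

Such biases are familiar in generalized Bayesian computation. Frazier et al. (2024) bound them for general estimated losses and construct an exact sampler from unbiased gradient estimates. Lu, Lee, and Nicholls (2026) obtain a bias of order $M^{-2}$ with signed weights, under regularity conditions. In nested simulation, balancing a bias $M^{-1}$ against a sampling error $n^{-1/2}$ gives the standard rate $(nM)^{-1/3}$ (Gordy and Juneja, 2010). A bounded batch suffices for the variance of a conditional mean (Sun, Apley, and Staum, 2011), and kernel methods give improved upper bounds under smoothness (Wang, Wang, and Zhang, 2024; Chen, Naslidnyk, and Briol, 2025). Chen (2026, Section 3.5) raises the question of minimax lower bounds for nested expectations.

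The closest sharp results concern integral functionals without replication. There the exponent for smoothness $\alpha$ in dimension $k$ is $\min\{1/2,4\alpha/(k+4\alpha)\}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). This corresponds to our case $M=1$, which we include for completeness. At the other extreme, if the parameter values are discarded, batches of $M$ binary outputs reveal only $M$ moments of the distribution of means (see Tian, Kong, and Valiant, 2017). Related recent work treats different targets: the noise variance under rough random design (Aronow and Lopatto, 2026), and nonlinear latent covariances under replication (arXiv:2612.09269).

We determine the combined value of replication and smoothness. Fix the bandwidth, a bounded nonconstant test function, and a known prior density on $[0,1]^k$ that is bounded above and away from zero. Suppose that the residual variance is bounded and that $\mu$ is $\alpha$-Hölder with $\alpha\le1$. We prove that the minimax root mean squared error for the pseudo-posterior expectation is of order $n^{-\kappa_M}$, where

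$$
\kappa_M=
\begin{cases}
\min\Big\{\dfrac12,\ \dfrac{4\alpha}{k+4\alpha}\Big\}, & M=1,\\[3mm]
\min\Big\{\dfrac12,\ \dfrac{(2M+1)\alpha}{k+2M\alpha}\Big\}, & M\text{ even},\\[3mm]
\min\Big\{\dfrac12,\ \dfrac{8\alpha}{k+8\alpha},\ \dfrac{15\alpha}{2k+10\alpha}\Big\}, & M=3,\\[3mm]
\min\Big\{\dfrac12,\ \dfrac{(2M+2)\alpha}{k+(2M+2)\alpha},\ \dfrac{(2M+1)\alpha}{k+(2M-2)\alpha}\Big\}, & M\ge5\text{ odd}.
\end{cases}
\tag{1}
$$

No logarithmic factors are lost. For all $\alpha>0$, we also show that the rate $n^{-1/2}$ is attainable exactly when $k\le2(M+1)\alpha$. To our knowledge, neither the threshold nor the rates below it were known for $M\ge2$.

One might expect a batch of size $M$ simply to replace $4\alpha$ by $(2M+2)\alpha$ in the classical exponent. This guess locates the threshold correctly. Below the threshold, however, it is too optimistic for every even $M$, and for every odd $M\ge3$ once $k/\alpha$ is large.

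Several of our tools are established. The upper bound uses random truncation of power series (see Jacob and Thiery, 2015, Section 3.1) and Haar-type statistics with unequal resolutions (Kerkyacharian and Picard, 1996; Robins et al., 2008). The lower bound uses moment matching (Lepski, Nemirovski, and Spokoiny, 1999) and mixtures that factor over small cells (Birgé and Massart, 1995; Robins et al., 2009). The new ingredients are the kernel of Lemma 3.3 and the matching approximations of Lemma 3.2.

Section 2 defines the problem. Section 3 develops the upper and lower bounds, and Section 4 combines them into the main theorems. Section 5 evaluates the rates in examples, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Problem Setup

**Batched simulation.** Let $\Theta=[0,1]^k$, and treat the fitted regression coefficient $\widehat\beta$ as fixed. At $\theta\in\Theta$ the simulator returns a pair $(X,Y)$. With $\mathbf X=(1,X^\top)^\top$, write

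$$
Z=Y-\widehat\beta^\top\mathbf X,\qquad \mu(\theta)=\mathbb E[Z\mid\theta],\qquad v(\theta)=\operatorname{Var}(Z\mid\theta).
$$

The *table* consists of independent draws $\theta_1,\dots,\theta_n$ from the prior $p$, with $M$ conditionally independent simulations at each draw. The residuals in batch $i$ are $Z_{i,1},\dots,Z_{i,M}$. Our $n$ is the quantity $n_\theta$ of Farahi, Rose, and Torrey (2026).

**Pseudo-posterior target.** For a bandwidth $\tau>0$ and a test function $h$, put

$$
F(x)=e^{-x^2/(2\tau^2)},\qquad
\Phi_\infty(h)=\frac{\int h(\theta)F(\mu(\theta))\,p(\theta)\,d\theta}{\int F(\mu(\theta))\,p(\theta)\,d\theta}.
$$

**Assumption 2.1 (Prior and test function).** The prior density is known and satisfies $0<p_-\le p\le p_+<\infty$. The function $h$ is bounded, measurable, and not almost everywhere constant.

This assumption is in force throughout.

**Minimax risk.** For $\alpha>0$, let $m_\alpha=\lceil\alpha\rceil-1$. The norm $\|f\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives of order at most $m_\alpha$ and the $(\alpha-m_\alpha)$-Hölder constants of the derivatives of order $m_\alpha$. Given $L,V>0$, let $\mathcal S$ be the class of simulators with $\|\mu\|_{C^\alpha}\le L$ and $\sup_\theta v(\theta)\le V$. Define

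$$
\mathcal R_{n,M}=\inf_{\widehat\Phi}\ \sup_{\mathcal S}\ \Big(\mathbb E\big|\widehat\Phi-\Phi_\infty(h)\big|^2\Big)^{1/2},
$$

where the infimum is over all possibly randomized functions of the table. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $k,M,\alpha,L,V,\tau,p,h$. All bounds are asserted for sufficiently large $n$. We write $\delta=n^{-\alpha/k}$.

**Critical degrees.** The risk is governed by one or two terms in the Taylor expansion of $F$. For $M<j\le2M+2$, set

$$
q_j=2\big(M+1-\lceil j/2\rceil\big).
$$

Let $J_M=\{M+1,M+2\}$ if $M\ge3$ is odd, and $J_M=\{M+1\}$ otherwise. For $j\in J_M$, define

$$
b_j=\max\{q_j,\,j/2\},\qquad e_j=\frac{(j+b_j)\alpha}{k+2b_j\alpha}.
$$

We have $b_j=q_j$ except when $(M,j)=(3,5)$, where $q_j=2$ and $b_j=5/2$. Substitution shows that (1) is the same as $\kappa_M=\min\{1/2,\min_{j\in J_M}e_j\}$.

Finally, define the real number $T_j$ by $2^{kT_j}=n^{1-2e_j}$. Then

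$$
\delta^j\,2^{-\alpha b_jT_j}=n^{-1/2}\,2^{kT_j/2}=n^{-e_j},
\qquad\text{and}\qquad
e_j<\tfrac12\iff k>2j\alpha .
\tag{2}
$$

## 3 Theoretical Results

### 3.1 Estimation from Neighboring Batches

We estimate the numerator and denominator of $\Phi_\infty(h)$ separately. After an affine change of $h$, each has the form

$$
I=\int F(\mu)\,d\nu,\qquad d\nu=w\,p\,d\theta,\qquad \tfrac12\le w\le1.
$$

In this subsection we use a *Poisson table*. It consists of four independent Poisson processes $\mathcal X_0,\dots,\mathcal X_3$ of intensity $n'\nu$, where $n'=n/8$, with a batch of $M$ residuals at each point. The proof of Theorems 4.1 and 4.2 extracts such a table from the original one.

Let $\mathcal Q_0$ partition $\Theta$ into cubes of side $1/\lfloor(n/A)^{1/k}\rfloor$, where $A$ is a large constant. Obtain $\mathcal Q_s$ by halving all sides $s$ times, and let $\mathsf E_s$ denote averaging with respect to $\nu$ on each cube of $\mathcal Q_s$. Let $\bar\mu$ be the $L^2(\nu)$ projection of $\mu$ onto piecewise polynomials of degree at most $m_\alpha$ on $\mathcal Q_0$, and put $g=\mu-\bar\mu$. When $\alpha\le1$, we simply have $\bar\mu=\mathsf E_0\mu$.

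**Lemma 3.1 (Estimable products).** *Let $A$ be a sufficiently large constant. Then $\|g\|_\infty\le C\delta$. Let $G$ be a fixed polynomial times $F$, let $i_1,i_2,i_3\in\{0,\dots,M\}$, and let $s,t\ge0$ be integers. If $\alpha>1$, assume that $i_2=i_3=0$. Then*

$$
\int G(\bar\mu)\;g^{i_1}\;\mathsf E_s[g^{i_2}]\;\mathsf E_t[g^{i_3}]\,d\nu
$$

*has an unbiased estimator, based on the Poisson table, with variance at most $C\,2^{k(s+t)}/n$.*

Each batch supplies a power of $\mu$ of degree at most $M$. Higher powers must be assembled from nearby batches. The factor $2^{k(s+t)}$ is the cost of finding two neighbors at the stated resolutions.

**Lemma 3.2 (Bias and variance).** *Let $\alpha\le1$, and let $T\ge0$ be an even integer with $2^{kT}\le4^kn$. There is an estimator of $I$, based on the Poisson table, whose variance is at most $C\,2^{kT}/n$ and whose absolute bias is at most*

$$
C\max_{j\in J_M}\ \delta^j\,2^{-\alpha b_jT}.
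$$

Parity enters here. Two batches can estimate polynomials in their means $x,y$ that have degree at most $M$ in each variable. Such a polynomial can agree with $x^j+y^j$ up to a multiple of $(x-y)^{q_j}$, and by symmetry this order of contact is even. For $M=1$ and $M=3$, a third batch improves on the pair approximation.

### 3.2 Simulators That Batches Cannot Distinguish

To show that no other combination of batches does better, we construct two random perturbations of $\mu$ whose $j$th moment functions differ by a multiple of a kernel $K$. The target depends on the diagonal values $K(x,\dots,x)$. The table depends only on values of $K$ at which no argument is repeated more than $M$ times.

Let $\mathcal B$ be the unit ball of $C^\alpha([0,1]^k)$, and write $f^{\otimes j}(x_1,\dots,x_j)=\prod_l f(x_l)$.

**Lemma 3.3 (Hidden diagonal).** *Let $\alpha>0$ and $j\in J_M$, and let $T$ be a positive multiple of $12j$. There is a symmetric function $K$ on $([0,1]^k)^j$ with the following properties, where $C$ does not depend on $T$.*

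1. *$K(x,\dots,x)=1$ for all $x$.*
2. *If $U_1,U_2,\dots$ are independent with densities at most $p_+/p_-$, and no index occurs more than $M$ times in $(i_1,\dots,i_j)$, then*
$$\mathbb E\,K(U_{i_1},\dots,U_{i_j})^2\le C\,2^{-kT}.$$
3. *$K=\int f^{\otimes j}\,\Lambda_0(df)$ for a signed measure $\Lambda_0$ on $\mathcal B$ of total variation at most $C\,2^{\alpha b_jT}$.*

A single bump of width $2^{-T}$ around the diagonal has the first two properties, but gives the bound $2^{\alpha jT}$ in the third. For odd $j$ we start from a much wider bump, which three distinct draws rarely hit. We then cancel its values on pairs of draws, one distance scale at a time.

**Proposition 3.4 (Lower bound).** *For every $\alpha>0$ and $M\ge1$, we have $\mathcal R_{n,M}\ge c\,n^{-\kappa_M}$ for some $c>0$.*

**Remark.** The simulators in the proof have bounded residuals and a continuous variance that is bounded away from zero. They all coincide on one face of $\Theta$, where $\mu=0$. They can therefore be taken to be correctly specified for one common observed law, whose best linear projection is $\widehat\beta$. Heavy tails and misspecification play no part in the bound.

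## 4 Minimax Rates and the Critical Batch Size

The two bounds meet for every batch size and dimension when $\alpha\le1$.

**Theorem 4.1 (Exact minimax rate).** *Under Assumption 2.1, fix $0<\alpha\le1$, integers $k,M\ge1$, and $L,V,\tau>0$. Then*

$$
\mathcal R_{n,M}\asymp n^{-\kappa_M},
$$

*with $\kappa_M$ given by (1).*

The boundary of the parametric regime can be located at every smoothness.

**Theorem 4.2 (Critical batch size).** *Under Assumption 2.1, fix $\alpha>0$, integers $k,M\ge1$, and $L,V,\tau>0$. Then*

$$
\mathcal R_{n,M}\le C\big(n^{-1/2}+n^{-(M+1)\alpha/k}\big).
$$

*Moreover, $\mathcal R_{n,M}\asymp n^{-1/2}$ if and only if*

$$
M\ \ge\ M^\star:=\max\big\{1,\ \lceil k/(2\alpha)\rceil-1\big\}.
$$

*For $M<M^\star$, the risk exceeds $n^{-1/2}$ by at least a positive power of $n$.*

**Remarks.**

(i) Any positive Hölder smoothness allows consistent estimation of the ideal target at every fixed $M$. The requirement $M\to\infty$ in the two-stage convergence result of Farahi, Rose, and Torrey (2026) can then be removed by changing the estimator.

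(ii) For odd $M\ge5$, the third regime in (1) begins at $k=6(M+1)\alpha$, where the exponent is $1/4$. For $M=3$ it begins at $k=40\alpha$, where the exponent is $1/6$. Beyond these points, the Taylor term of degree $M+2$ determines the rate, although the first term that a single batch cannot estimate has degree $M+1$.

## 5 Illustrative Example: Lipschitz Residual Means

The galaxy formation study of Farahi, Rose, and Torrey (2026) varies five parameters of a model that has on the order of one hundred. The following table gives $\kappa_M$ over this range of dimensions when $\alpha=1$. It evaluates (1) and makes no claim about the smoothness of that simulator.

| $k$ | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M=5$ | $M^\star$ |
|---|---|---|---|---|---|---|
| $5$ | $4/9$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $2$ |
| $20$ | $1/6$ | $5/24$ | $2/7$ | $9/28$ | $3/8$ | $9$ |
| $100$ | $1/26$ | $5/104$ | $1/14$ | $1/12$ | $11/108$ | $49$ |

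Since $M$ is fixed, these are also the exponents in the total budget $nM$. When $k>4\alpha$, batching is thus polynomially better in the worst case than one simulation per prior draw, however the output is processed. The situation differs from standard approximate Bayesian computation, where a single pseudo-sample is essentially enough (Bornn et al., 2017). There the target weight is linear in the simulator's law, whereas $F(\mu(\theta))$ is not.

## 6 Discussion and Conclusion

For $\alpha\le1$, Theorem 4.1 gives the best error rate obtainable from a table of prior draws with a fixed batch size. Since an estimator may discard simulations, the lower bound also applies when each draw receives at most $M$ of them.

The bound is specific to this design. It does not cover freely chosen parameter values or unbounded random batch sizes, for which randomized debiasing is available. It is also a worst case over residual laws, and special families such as Gaussian residuals may be easier.

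Our estimators establish attainable rates and are not tuned for practice. They use the prior density and the class constants. They are signed and are built separately for each test function, so they do not produce a single reusable weighted sample. We have not tracked the constants as $\tau\downarrow0$ or $M\to\infty$. Finally, for $\alpha>1$ and $M<M^\star$, we do not claim that the lower bound is sharp.

## Appendix A. Proofs

### Proof of Lemma 3.1

*The projection.* Fix $Q\in\mathcal Q_0$. After rescaling $Q$ to the unit cube, the measure $\nu/\nu(Q)$ has density between $p_-/(2p_+)$ and $2p_+/p_-$. By equivalence of norms on polynomials of degree at most $m_\alpha$, an orthonormal basis for this measure is uniformly bounded. Hence

$$
\bar\mu(\theta)=\frac1{\nu(Q)}\int_Q a_\theta\,\mu\,d\nu\qquad(\theta\in Q)
$$

for known functions $a_\theta$ with $|a_\theta|\le B$, where $B$ does not depend on $A$ or $n$. The projection reproduces the Taylor polynomial of $\mu$ on $Q$, so $\|g\|_\infty\le C\delta$.

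Put $\sigma_0^2=B^2(V+L^2)$. The expected count $\lambda_Q=n'\nu(Q)$ satisfies $Ap_-/16\le\lambda_Q\le C$. Choose $A$ so that $\lambda_Q\ge16\sigma_0^2/\tau^2$.

*Estimating $G(\bar\mu)$.* Write $G(x)=\sum_i c_ix^i$. The coefficients of $F$ satisfy $|c_i|\sqrt{i!}\le\tau^{-i}$, because $(2r)!\le4^r(r!)^2$. Those of $G$ therefore satisfy $|c_i|\sqrt{i!}\le C(2/\tau)^i$.

List the $N_Q$ points of $\mathcal X_0\cap Q$ in random order as $\vartheta_1,\vartheta_2,\dots$, and let $Z'_r$ be the first residual at $\vartheta_r$. For $\theta\in Q$, define

$$
\widehat G(\theta)=\sum_{i\ge0}c_i\,\frac{\mathbf 1\{N_Q\ge i\}}{\Pr(N_Q\ge i)}\prod_{r=1}^{i}a_\theta(\vartheta_r)Z'_r .
$$

The $i$th term has mean $c_i\bar\mu(\theta)^i$. Since $\Pr(N_Q\ge i)\ge e^{-\lambda_Q}\lambda_Q^i/i!$, its $L^2$ norm is at most

$$
e^{\lambda_Q/2}\,|c_i|\sqrt{i!}\,\big(\sigma_0^2/\lambda_Q\big)^{i/2}\le C\,2^{-i}.
$$

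Thus $\widehat G(\theta)$ is unbiased for $G(\bar\mu(\theta))$ and has a bounded second moment.

*Estimating the product.* Expand the powers of $g=\mu-\bar\mu$. If $\alpha\le1$, the function $\bar\mu$ is constant on each $Q$ and passes through $\mathsf E_s$ and $\mathsf E_t$. If $\alpha>1$, only $g^{i_1}$ needs expanding. In either case, powers of $\bar\mu$ can be absorbed into $G$, and it suffices to estimate

$$
\int G(\bar\mu)\,\mu^{i_1}\,\mathsf E_s[\mu^{i_2}]\,\mathsf E_t[\mu^{i_3}]\,d\nu .
\tag{3}
$$

For $i\le M$, let $Z^{[i]}(\vartheta)$ be the product of the first $i$ residuals at $\vartheta$. It has conditional mean $\mu(\vartheta)^i$ and conditional second moment at most $(V+L^2)^i$. With $Q_s(\theta)$ the cube of $\mathcal Q_s$ containing $\theta$, set

$$
\widehat m_2(\theta)=\frac1{n'\nu(Q_s(\theta))}\sum_{\vartheta\in\mathcal X_2\cap Q_s(\theta)}Z^{[i_2]}(\vartheta).
$$

This has mean $\mathsf E_s[\mu^{i_2}](\theta)$ and second moment at most $C2^{ks}$. Define $\widehat m_3$ in the same way from $\mathcal X_3$, $t$ and $i_3$. By independence, $W=\widehat G\,\widehat m_2\,\widehat m_3$ satisfies $\mathbb E\,W(\theta)^2\le C2^{k(s+t)}$, and

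$$
\frac1{n'}\sum_{\theta\in\mathcal X_1}Z^{[i_1]}(\theta)\,W(\theta)
$$

is unbiased for (3).

Given $W$, the contribution of $Q\in\mathcal Q_0$ has second moment at most $C\{1/n'+\nu(Q)\}\int_QW^2d\nu$. Its expectation is at most $C2^{k(s+t)}/n^2$. There are $O(n)$ cubes and their contributions are independent, which proves the variance bound. ∎

### Proof of Lemma 3.2

Call a quantity *accessible* if it has an unbiased estimator with variance at most $C2^{kT}/n$. Fixed linear combinations of accessible quantities are accessible. By Lemma 3.1 and the tower property,

$$
\int G(\bar\mu)\,\mathsf E_t[g^{i_1}]\,\mathsf E_t[g^{i_2}]\,\mathsf E_s[g^{i_3}]\,d\nu
\qquad(s\le t,\quad i_1,i_2,i_3\le M)
\tag{4}
$$

has an unbiased estimator with variance at most $C2^{k(s+t)}/n$.

Put $\rho=2^{-\alpha T}$, so that $\delta\le4\rho\le4$. The oscillation of $g$ on a cube of $\mathcal Q_t$ is $O(\delta2^{-\alpha t})$. With $G_j=F^{(j)}/j!$, Taylor's theorem gives

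$$
I=\sum_{j=0}^{2M+1}I_j+O(\delta^{2M+2}),\qquad I_j=\int G_j(\bar\mu)\,g^j\,d\nu .
$$

Each $I_j$ with $j\le M$ is accessible. We approximate the others by accessible quantities.

*Step 1: Two batches.* Symmetric polynomials in $x,y$ are polynomials in $x+y$ and $xy$, and $(x+y)^2=(x-y)^2+4xy$. Hence there are constants $c_{j,i}$ such that

$$
x^j+y^j=(x+y)^{j-2\lfloor j/2\rfloor}\sum_{i=0}^{\lfloor j/2\rfloor}c_{j,i}\,(xy)^{\lfloor j/2\rfloor-i}(x-y)^{2i}.
$$

The $i$th term has degree $\lceil j/2\rceil+i$ in each variable. This is at most $M$ exactly when $2i<q_j$.

Substitute $x=g(\theta)$ and $y=g(\theta')$, and average both points over the same cube of $\mathcal Q_T$. It follows that $\mathsf E_T[g^j]$ is a linear combination of products $\mathsf E_T[g^{r}]\,\mathsf E_T[g^{j-r}]$ with $r,j-r\le M$, up to an error $O(\delta^j\rho^{q_j})$. By (4) with $t=T$ and $s=i_3=0$, the integral $I_j$ is within

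$$
O(\delta^j\rho^{q_j})
\tag{5}
$$

of an accessible quantity. The Taylor remainder also has this form, with $j=2M+2$ and $q_j=0$.

Since $q_{j+2}=q_j-2$ and $\delta\le4\rho$, the bound (5) at degree $j+2$ is at most a constant times the bound at degree $j$. Only the degrees $M+1$ and $M+2$ therefore matter. If $M$ is even, then $q_{M+1}=q_{M+2}=M$ and the first of them dominates. This proves the lemma for $M\notin\{1,3\}$.

For $M\in\{1,3\}$, the even degrees contribute $O(\delta^{M+1}\rho^{M+1})$, as required. It remains to improve the odd degrees.

*Step 2: Degree $2M+1$ for $M\in\{1,3\}$.* Let $S=T/2$ and $m_i=\mathsf E_S[g^i]$. We have $g-m_1=O(\delta\rho^{1/2})$ and $\mathsf E_S[g-m_1]=0$, so $m_i=m_1^i+O(\delta^i\rho)$. Consequently,

$$
m_{2M+1}=m_M^2\,m_1+O(\delta^{2M+1}\rho).
$$

The main term gives an accessible integral, by (4) with $s=t=S$. The error is $O(\delta^2\rho^2)$ for $M=1$ and $O(\delta^5\rho^3)$ for $M=3$. Both are within the asserted bounds.

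*Step 3: Degree five for $M=3$.* Direct expansion gives

$$
\mathsf E_S[(g-m_1)^5]+2\,\mathsf E_S[(g-m_1)^2]\,\mathsf E_S[(g-m_1)^3]
=m_5-5m_4m_1+2m_3m_2+8m_3m_1^2-6m_2^2m_1 .
$$

The left side is $O(\delta^5\rho^{5/2})$, and the last three terms on the right give accessible integrals. Only $m_4m_1$ remains.

Put $d_s=\mathsf E_sg-\mathsf E_{s-1}g$, which is $O(\delta2^{-\alpha s})$, and let $t_s=S+\lceil(S-s)/2\rceil$. Since $\mathsf E_0g=0$ and $t_s\ge s$,

$$
\int G_5(\bar\mu)\,m_4m_1\,d\nu=\sum_{s=1}^S\int G_5(\bar\mu)\,\mathsf E_{t_s}[g^4]\,d_s\,d\nu .
$$

Averaging $(g(\theta)-g(\theta'))^4$ over a cube of $\mathcal Q_t$ shows that

$$
\mathsf E_t[g^4]=4\,\mathsf E_t[g^3]\,\mathsf E_t[g]-3\,(\mathsf E_t[g^2])^2+O(\delta^42^{-4\alpha t}).
$$

Use this with $t=t_s$ in the $s$th summand. Since $4t_s+s\ge5S+(S-s)$, the errors sum to $O(\delta^5\rho^{5/2})$. The main terms have the form (4). Since $t_s+s\le T+1-(S-s)/2$, the standard deviations of their estimators sum to $O(2^{kT/2}n^{-1/2})$. Their sum is therefore accessible. ∎

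### Proof of Lemma 3.3

Fix a smooth even function $\chi:\mathbb R^k\to[0,1]$ that equals one for $|z|\le1$ and zero for $|z|\ge2$. For real $t$, let $\chi_t(z)=\chi(2^tz)$. Write $\operatorname{Sym}$ for averaging over permutations of $x_1,\dots,x_j$, and set

$$
K_t=\operatorname{Sym}\prod_{l=2}^j\chi_t(x_l-x_1).
$$

*Step 1: A bound for property 3.* Consider a product $P=\prod_e\chi_{u_e}(x_{l_e}-x_{l'_e})$ with a bounded number of factors. Let $u_l^*\ge0$ bound the indices $u_e$ of all factors involving $x_l$. We claim that $\operatorname{Sym}P$ has a representation as in property 3, with total variation at most

$$
C\,2^{\alpha(u_1^*+\dots+u_j^*)}.
\tag{6}
$$

Write $\chi(z)=\int e^{\mathrm i\omega\cdot z}\,\widehat\chi(\omega)\,d\omega$, where $\widehat\chi$ is a real Schwartz function. Then

$$
P=\int\cos\Big(\sum_l\xi_l\cdot x_l\Big)\prod_e\widehat\chi(\omega_e)\,d\omega_e ,
$$

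where $\xi_l$ is a signed sum of the vectors $2^{u_e}\omega_e$ over the factors involving $x_l$. In particular, $1+|\xi_l|\le2^{u_l^*}\prod_e(1+|\omega_e|)$.

Expand the cosine into products of the functions $\cos(\xi_l\cdot x_l)$ and $\sin(\xi_l\cdot x_l)$. Each of these has $C^\alpha$ norm at most $2(1+|\xi_l|)^\alpha$. After normalizing them, $P$ becomes a signed mixture of tensors $f_1\otimes\dots\otimes f_j$ with $f_l\in\mathcal B$, whose total variation is bounded by (6). The claim now follows from the polarization identity

$$
\operatorname{Sym}(f_1\otimes\dots\otimes f_j)=\frac{j^j}{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\Big(\frac1j\sum_l\epsilon_lf_l\Big)^{\otimes j}.
$$

*Step 2: Even $j$.* Here $j=M+1=b_j$. Take $K=K_T$. Property 1 is immediate, and (6) gives property 3. In property 2 there are at least two distinct indices, because $j>M$. The kernel is bounded by one and vanishes unless the corresponding points lie within $2^{2-T}$ of each other. This event has probability $O(2^{-kT})$.

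*Step 3: Scales for odd $j$.* Write $q=q_j$, so that $2\le q<j$. Choose an integer $t_0$ and an affine function $s$ on $[t_0,T]$ with $s(t_0)=t_0$, as follows:

- If $q>j/2$, take $t_0=(2j+1)T/(4j)$ and $s(T)=0$.
- If $(M,j)=(3,5)$, take $t_0=T/2$ and $s(T)=T/12$.

These are the only cases. In both, $0\le s(t)\le t$, and

$$
\sum_{t=t_0}^T2^{\alpha\{qt+(j-q)s(t)\}}\le C\,2^{\alpha b_jT},
\qquad
\sum_{t=t_0}^T2^{-k\{t+s(t)\}/2}\le C\,2^{-kT/2}.
\tag{7}
$$

To verify (7), compare the endpoints. In the first case, $qt+(j-q)s(t)$ increases from $(2j+1)T/4$ to $qT\ge(2j+2)T/4$, while $t+s(t)$ decreases from $(2j+1)T/(2j)$ to $T$. In the second case, the former decreases from $5T/2$ to $9T/4$, while the latter increases from $T$ to $13T/12$. All slopes are nonzero and independent of $T$, so each sum is at most a constant times its largest term.

*Step 4: Cancellation on pairs.* Let $[x,y]_i$ denote the tuple with $i$ copies of $x$ and $j-i$ copies of $y$, and put $z=x-y$. Both multiplicities are at most $M$ exactly when $j-M\le i\le M$. We have

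$$
K_{t_0+1}([x,y]_i)=A_i(z):=\frac ij\,\chi_{t_0+1}(z)^{j-i}+\frac{j-i}j\,\chi_{t_0+1}(z)^{i}.
$$

With $(\cdot)_m$ the falling factorial, define

$$
r_{i,m}=\frac{2^m\,(i)_m\,(j-i)_m}{(j)_{2m}},\qquad 1\le m\le q/2 .
$$

This is the probability that, after a random permutation of $[x,y]_i$, each of the first $m$ consecutive pairs contains one $x$ and one $y$.

The matrix $(r_{i,m})$ with rows $j-M\le i\le\lfloor j/2\rfloor$ is square, of order $q/2$. It is also invertible. Indeed,

$$
(i)_m(j-i)_m=\prod_{l=0}^{m-1}\{i(j-i)-l(j-l)\}
$$

is a monic polynomial of degree $m$ in $i(j-i)$ with no constant term. The values $i(j-i)$ are distinct and nonzero on these rows, so the matrix reduces to a Vandermonde matrix.

We can therefore find functions $B_m(z)$, each a polynomial in $\chi_{t_0+1}(z)$ with coefficients depending only on $j$ and $M$, such that

$$
\sum_{m=1}^{q/2}r_{i,m}B_m=A_i .
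\tag{8}
$$

Both sides are invariant under $i\mapsto j-i$, so (8) holds for all $j-M\le i\le M$.

Let $\psi_t=\chi_t-\chi_{t+1}$, which is supported on $2^{-t-1}\le|z|\le2^{1-t}$. Define

$$
H_{t,m}=\operatorname{Sym}\Big[(B_m\psi_t)(x_1-x_2)\prod_{l=2}^m\{1-\chi_{t+2}(x_{2l-1}-x_{2l})\}\prod_{l=3}^j\chi_{s(t)-1}(x_l-x_1)\Big]
$$

and

$$
K=K_{t_0+1}-\sum_{t=t_0}^T\sum_{m=1}^{q/2}H_{t,m}.
$$

On the support of $\psi_t$, we have $\chi_{t+2}=0$ and $\chi_{s(t)-1}=1$. At a permutation of $[x,y]_i$, the bracket thus equals $B_m(z)\psi_t(z)$ if each of the first $m$ pairs contains one $x$ and one $y$, and it equals zero otherwise. Hence

$$
H_{t,m}([x,y]_i)=r_{i,m}\,B_m(z)\,\psi_t(z).
$$

The functions $\psi_t$ telescope, and $\chi_{t_0}=1$ on the support of $A_i$. By (8),

$$
K([x,y]_i)=A_i(z)\{1-\chi_{t_0}(z)+\chi_{T+1}(z)\}=A_i(z)\,\chi_{T+1}(z),
\qquad j-M\le i\le M.
\tag{9}
$$

*Step 5: Verification for odd $j$.* Property 1 holds because $\psi_t(0)=0$.

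If there are exactly two distinct indices, property 2 follows from (9). Suppose that there are at least three. The functions $H_{t,m}$ are uniformly bounded. Each vanishes unless two of the independent points lie within $2^{1-t}$ of each other and a third lies within $2^{2-s(t)}$ of one of them. Its $L^2$ norm is therefore $O(2^{-k\{t+s(t)\}/2})$. The same bound holds for $K_{t_0+1}$, with $t=t_0$. Minkowski's inequality and (7) give property 2.

Finally, expand the bracket defining $H_{t,m}$ into a bounded number of products of the kind in Step 1. We may take $u_l^*=t+2$ for $l\le q$ and $u_l^*=s(t)$ for $l>q$. The bound (6) is then $C2^{\alpha\{qt+(j-q)s(t)\}}$. Again the same bound holds for $K_{t_0+1}$, with $t=t_0$. Summing and applying (7) gives property 3. ∎

### Proof of Proposition 3.4

*Step 1: The simulators.* Put $\sigma=\sqrt V$. For a function $\mu$ with $|\mu|\le\sigma/2$, let $Z\in\{\pm\sigma\}$ have the law

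$$
\Pr(Z=z\mid\theta)=\tfrac12\{1+z\mu(\theta)/V\}.
$$

Its mean is $\mu(\theta)$, and its variance lies in $[3V/4,V]$. Take $X$ standard normal and independent of $(\theta,Z)$, and set $Y=\widehat\beta^\top\mathbf X+Z$. The covariates carry no information about $\mu$, so we ignore them.

We perturb the function $\mu_0(\theta)=a\theta^{(1)}$, where $\theta^{(1)}$ is the first coordinate and $a>0$ is a small constant. Let $\Phi_0$ be the target at $\mu_0$, and put $u=(h-\Phi_0)p$. The function $u$ is nonzero on a set of positive measure, and every derivative of $F$ has finitely many zeros. Hence

$$
\int|u\,F^{(i)}(\mu_0)|\,d\theta>0\qquad\text{for all }i\ge1.
\tag{10}
$$

*Step 2: The parametric bound.* By (10), some $\phi_0\in C_c^\infty((0,1)^k)$ satisfies $\int uF'(\mu_0)\phi_0\,d\theta\ne0$. The targets at $\mu_0\pm a'n^{-1/2}\phi_0$ then differ by order $n^{-1/2}$. The Kullback–Leibler divergence between the corresponding tables is at most $Ca'^2$. For a small constant $a'$, Le Cam's two-point argument gives $\mathcal R_{n,M}\ge cn^{-1/2}$.

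It remains to prove $\mathcal R_{n,M}\ge cn^{-e_j}$ for each $j\in J_M$ with $e_j<1/2$. Fix such a $j$, and let $T$ be the least multiple of $12j$ with $T\ge T_j>0$. Take $K$ and $\Lambda_0$ from Lemma 3.3.

*Step 3: Two priors.* Fix an integer $D\ge\max\{j,k/\alpha\}$, so that $\delta^{D+1}\le1/n$. Inverting a Vandermonde matrix gives a finitely supported signed measure $\zeta$ on $[-1,1]$ with

$$
\int y^m\,\zeta(dy)=\mathbf 1\{m=j\},\qquad 0\le m\le D.
$$

Let $\Lambda$ be the image of $\Lambda_0\otimes\zeta$ under $(f,y)\mapsto yf$. It has total mass zero. Its positive and negative parts $\Lambda_\pm$ therefore have equal mass, which is at most $C2^{\alpha b_jT}$.

Set $\gamma=c_12^{-\alpha b_jT}$ for a small constant $c_1>0$. Then

$$
\mathsf P_\pm=\gamma\Lambda_\pm+\{1-\gamma\Lambda_+(\mathcal B)\}\times(\text{unit mass at }f=0)
$$

are probability measures on $\mathcal B$, and

$$
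\int f^{\otimes m}\,d(\mathsf P_+-\mathsf P_-)=
\begin{cases}\gamma K,&m=j,\\0,&0\le m\le D,\ m\ne j.\end{cases}
\tag{11}
$$

Partition $\Theta$ into cubes $Q=\theta_Q+[0,\ell]^k$ of side $\ell=1/\lceil n^{1/k}\rceil$, and put $\eta=a\ell^\alpha\asymp\delta$. Fix a nonzero $\phi\in C_c^\infty((0,1)^k)$ with $0\le\phi\le1$, and let $\phi_Q(\theta)=\phi((\theta-\theta_Q)/\ell)$. Given functions $f_Q\in\mathcal B$, define

$$
\mu(\theta)=\mu_0(\theta)+\eta\,\phi_Q(\theta)\,f_Q\big((\theta-\theta_Q)/\ell\big),\qquad\theta\in Q .
$$

The perturbations have disjoint supports, vanish near the boundaries of their cubes, and have $C^\alpha$ norm $O(a)$. For small $a$, every such $\mu$ therefore satisfies $\|\mu\|_{C^\alpha}\le L$ and $|\mu|\le\sigma/2$.

Let $\epsilon_Q\in\{\pm1\}$ be the sign of $\int_Q uF^{(j)}(\mu_0)\phi_Q^j\,d\theta$. Under hypothesis $\pm$, draw the functions $f_Q$ independently, with $f_Q\sim\mathsf P_{\pm\epsilon_Q}$. Put $\varepsilon=\gamma\eta^j$. By (2),

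$$
\varepsilon\asymp n^{-e_j},\qquad n\,\varepsilon^2\,2^{-kT}\le Cc_1^2,
\tag{12}
$$

where $C$ does not depend on $c_1$.

*Step 4: The tables are close.* The parameter draws have the same law under both hypotheses. Given these draws, the residuals in different cubes are independent.

Consider a cube containing $N$ draws, relabeled $\theta_1,\dots,\theta_N$, with rescaled positions $U_1,\dots,U_N$. Relative to $\mu_0$, the likelihood ratio of its residuals is

$$
\prod_{i=1}^N\prod_{m=1}^M\big\{1+\eta\,W_{i,m}\,\phi(U_i)f_Q(U_i)\big\},
\qquad W_{i,m}=\frac{Z_{i,m}}{V+Z_{i,m}\,\mu_0(\theta_i)} .
$$

Here $|W_{i,m}|\le2/\sigma$, and every factor is at least $1/3$. Let $\mathcal L_\pm\ge3^{-NM}$ be the averages of this ratio under the two hypotheses.

Expand the product over subsets of the $NM$ positions $(i,m)$. By (11), only subsets of size $j$ or of size greater than $D$ contribute to $\mathcal L_+-\mathcal L_-$. For large $n$ we have $2\eta/\sigma\le1$, and so

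$$
|\mathcal L_+-\mathcal L_-|\le C\varepsilon\sum|K(U_{i_1},\dots,U_{i_j})|+C\,2^{NM}\eta^{D+1}.
$$

The sum runs over the subsets of size $j$. It has at most $2^{NM}$ terms, and in each term no index occurs more than $M$ times.

The conditional Kullback–Leibler divergence for the cube is at most its $\chi^2$ divergence, and hence at most $3^{NM}$ times the square of the last bound. Given $N$, the $U_i$ are independent with density at most $p_+/p_-$. By property 2 of Lemma 3.3, the expected divergence given $N$ is at most

$$
C^{N+1}\big(\varepsilon^22^{-kT}+n^{-2}\big).
$$

The count $N$ is binomial with mean at most $p_+$, so $\mathbb E\,C^N\le e^{Cp_+}$. Summing over the $O(n)$ cubes and using (12), the divergence between the two laws of the table is at most $Cc_1^2+O(1/n)$. By Pinsker's inequality, we may fix $c_1$ so that their total variation distance is at most $1/4$ for large $n$.

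*Step 5: The targets are separated.* Write

$$
\Phi_\infty(h)-\Phi_0=\frac{\Delta}{\mathcal N},\qquad
\Delta=\int uF(\mu)\,d\theta,\qquad \mathcal N=\int pF(\mu)\,d\theta .
$$

We have $\mathcal N\in[F(L),1]$. Also $\Delta=O(\eta)$, because $\Delta$ vanishes at $\mu_0$.

Under either hypothesis, each of $\Delta$ and $\mathcal N$ is a sum of $O(n)$ independent terms whose ranges have length $O(\eta/n)$. Their standard deviations are thus $O(\eta n^{-1/2})=o(\varepsilon)$.

Let $\Delta_\pm$ and $\mathcal N_\pm$ be their means. Expand $F$ about $\mu_0$ to order $D$, and use (11) together with $K(x,\dots,x)=1$. This gives $\mathcal N_+-\mathcal N_-=O(\varepsilon)$ and

$$
\Delta_+-\Delta_-=\frac{\varepsilon}{j!}\sum_Q\Big|\int_Q uF^{(j)}(\mu_0)\,\phi_Q^j\,d\theta\Big|+O(1/n).
$$

The sum converges to $\big(\int\phi^j\big)\int|uF^{(j)}(\mu_0)|$. For a continuous integrand this is a Riemann sum limit, and the general case follows by approximation in $L^1$. The limit is positive by (10). Therefore, for some $c_2>0$ and all large $n$,

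$$
\frac{\Delta_+}{\mathcal N_+}-\frac{\Delta_-}{\mathcal N_-}
=\frac{\Delta_+-\Delta_-}{\mathcal N_+}+O(\eta\varepsilon)\ \ge\ c_2\varepsilon .
$$

By Chebyshev's inequality, under hypothesis $\pm$ the target lies within $c_2\varepsilon/4$ of $\Phi_0+\Delta_\pm/\mathcal N_\pm$ with probability tending to one.

Given any estimator, test between the hypotheses by comparing it with the midpoint of these two values. By Step 4, the two error probabilities sum to at least $3/4$. Under one of the hypotheses, the estimation error is therefore at least $c_2\varepsilon/4$ with probability at least $1/4$. Both priors are supported on $\mathcal S$, so $\mathcal R_{n,M}\ge c_2\varepsilon/8$. Together with (12), this proves the proposition. ∎

### Proof of Theorems 4.1 and 4.2

*Reduction to the Poisson table.* The target is equivariant under affine changes of $h$, so assume that $1/2\le h\le1$. Estimate the numerator with $w=h$ and the denominator with $w=1$, and project the second estimate onto $[F(L),1]$. The absolute error of the ratio is at most $F(L)^{-1}$ times the sum of the two absolute errors. It thus suffices to estimate $I$.

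Draw an independent $N\sim\operatorname{Poisson}(n/2)$. From the first $N$ rows of an infinite table, retain row $i$ with probability $w(\theta_i)$, and assign each retained row uniformly to one of four groups. The result is a Poisson table. The $n$ available rows suffice when $N\le n$, and otherwise we return zero. Since $0\le I\le1$ and $\Pr(N>n)\le2/n$, this adds at most $2/n$ to the mean squared error.

*Theorem 4.1.* Let $T$ be the least nonnegative even integer with $2^{kT}\ge n^{1-2\kappa_M}$. Then $2^{kT}\le4^kn^{1-2\kappa_M}$, so Lemma 3.2 applies and gives a standard deviation of $O(n^{-\kappa_M})$.

For each $j\in J_M$, we have $\kappa_M\le e_j$ and hence $T\ge T_j$. By (2), the bias is at most $C\max_{j\in J_M}n^{-e_j}\le Cn^{-\kappa_M}$. Proposition 3.4 gives the matching lower bound.

*Theorem 4.2.* For every $\alpha>0$, Taylor's theorem gives

$$
I=\sum_{j=0}^M\frac1{j!}\int F^{(j)}(\bar\mu)\,g^j\,d\nu+O(\delta^{M+1}).
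$$

By Lemma 3.1 with $s=t=i_2=i_3=0$, each integral has an unbiased estimator with variance $O(1/n)$. This proves the upper bound.

If $M\ge M^\star$, then $k\le2(M+1)\alpha$. The upper bound is then $O(n^{-1/2})$, which matches Proposition 3.4. If $M<M^\star$, then $k>2(M+1)\alpha$, and (2) gives $\kappa_M\le e_{M+1}<1/2$. Proposition 3.4 then gives the asserted polynomial loss. ∎
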